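\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}

\title{Uniformly Improving on Higher Criticism and the Berk--Jones Test for Detecting Sparse Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher criticism and the Berk--Jones test both attain the optimal detection boundary for sparse normal mixtures, but in simulations their power curves cross. Walther asked whether this trade-off is unavoidable. We answer the question in terms of exact power, for all large $n$. If the level satisfies $(\log n)^{-c}\le\alpha\le 1/2$, then a single test of size $\alpha$ is strictly more powerful than both tests, against every mixture and against every nonzero vector of nonnegative means. If $\alpha\le(\log n)^{-4}$, then no such test exists. For fixed $\alpha$ much more is true: every symmetric test of size $\alpha-o(1)$ can be replaced, with no loss of power anywhere, by a test of size $\alpha$ that strictly dominates both. This follows from a finite-sample theorem for all tests that compare ordered p-values with a boundary. We show that such a test is nearly independent of every symmetric decreasing convex set when its local levels are small. Ehrhard's inequality then turns this approximate statement into exact inequalities between power functions. The dominating test is a limit of average likelihood ratio tests.
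\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent and consider the problem of testing
\begin{align*}
H_0&:\ X_j\sim N(0,1)\qquad\text{against}\\
H_1&:\ X_j\sim(1-\eps)N(0,1)+\eps N(\mu,1),\quad\text{with unknown }\eps\in(0,1),\ \mu>0.
\end{align*}
Write $\bar\Phi=1-\Phi$, let $p_{(1)}\le\dots\le p_{(n)}$ be the ordered p-values $p_j=\bar\Phi(X_j)$, and put $m=\lfloor n/2\rfloor$. The higher criticism statistic of Donoho and Jin (2004) and the statistic of Berk and Jones (1979) are
\[
\mathrm{HC}=\max_{i\le m}\frac{\sqrt n\,(i/n-p_{(i)})}{\sqrt{p_{(i)}(1-p_{(i)})}},\qquad
\mathrm{BJ}=\max_{i\le m}\ nK\Bigl(\frac in,p_{(i)}\Bigr)1\Bigl(p_{(i)}<\frac in\Bigr),
\]
where $K(u,t)=u\log\frac ut+(1-u)\log\frac{1-u}{1-t}$. Donoho and Jin showed that both attain the detection boundary of Ingster (1997).

Walther (2013) observed in simulations that the two tests nevertheless behave quite differently. HC wins when the mixture is very sparse, and BJ wins otherwise. He asked whether this trade-off is unavoidable, and he proposed an average likelihood ratio statistic that appeared to dominate both in his simulations. The theory of detection boundaries cannot settle the question, because it does not distinguish the two tests.

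We take the question literally and ask for a test of the same size whose exact power exceeds that of both tests at every alternative. We also allow many more alternatives than $H_1$. Let $\PP$ and $\EE$ refer to $H_0$, and let $\one=(1,\dots,1)$. Let $\MM$ be the class of functions $M:\RR^n\to[0,\infty)$ with $\EE M=1$ that are convex, nondecreasing in each coordinate, and strictly increasing in the direction $\one$. Let $\PP_M$ and $\EE_M$ refer to the law with likelihood ratio $M$.

Sums and products of log-convex functions are log-convex, so $\MM$ contains every alternative in $H_1$. It also contains $N(\theta,I)$ for every nonzero $\theta\in[0,\infty)^n$, and mixtures in which the non-null p-values have a $\mathrm{Beta}(a,1)$ law with $a<1$.

\begin{theorem}\label{main}
There are absolute constants $c_*>0$ and $n_0$ such that the following holds for $n\ge n_0$, where HC and BJ denote the tests of exact size $\alpha$.
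\begin{enumerate}
\item[(a)] If $(\log n)^{-c_*}\le\alpha\le1/2$, then there is a nonrandomized test of size $\alpha$ that is strictly more powerful than both HC and BJ against every $M\in\MM$.
\item[(b)] If $\alpha\le(\log n)^{-4}$, then no test of size at most $\alpha$ is at least as powerful as both HC and BJ against every alternative in $H_1$.
\end{enumerate}
\end{theorem}

Thus the trade-off is real at very small levels, and it disappears once $\log n$ exceeds a power of $1/\alpha$. Theorem~\ref{free} in Section~\ref{counts} explains why. It shows that an \emph{arbitrary} symmetric test can be made to dominate HC, BJ and their relatives, at a cost in size that tends to zero.

The inequalities in these theorems carry no $o(1)$ term. They hold for alternatives arbitrarily close to $H_0$, and also where the type II errors are arbitrarily small. On the other hand, the dominating test comes from the minimax theorem and is not explicit, and the sample sizes that our constants require are far beyond practical ones.

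Throughout, $n\ge6$, and $c,C$ denote positive absolute constants that may change from line to line.

\section{Tests based on multiple binomial counts}\label{counts}

A \emph{boundary} is a vector $b$ with $0<b_1\le\dots\le b_m$ and $b_i<i/n$. The corresponding test has acceptance region
\[
A_b=\{p_{(i)}\ge b_i\text{ for all }i\le m\}.
\]
If $p_{(i)}<b_i$ we speak of a \emph{crossing at $i$}. Equivalently $N(b_i)\ge i$, where $N(t)=\#\{j:p_j<t\}$. Put
\[
\lambda_i=nb_i,\qquad \ell_i=nK(i/n,b_i),\qquad \ell(b)=\min_i\ell_i .
\]
The null probability of a crossing at $i$ is the $i$th \emph{local level} of Gontscharuk, Landwehr and Finner (2016). It is at most $e^{-\ell_i}$ by Chernoff's bound, and at least $\bar\Phi(\sqrt{2\ell_i})$ by Zubkov and Serov (2013). Hence $\ell(b)\to\infty$ exactly when the largest local level tends to zero.

BJ with critical value $\ell>0$ is the boundary test with $\ell_i\equiv\ell$. HC with critical value $h>0$ is the boundary test with $i-\lambda_i=h\sqrt{\lambda_i(1-b_i)}$. Under $H_0$,
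\begin{equation}\label{lil}
\mathrm{HC}/\sqrt{2\log\log n}\to1\quad\text{and}\quad \mathrm{BJ}/\log\log n\to1\quad\text{in probability},
\end{equation}
see Jager and Wellner (2007, Thm.~3.1) and Walther (2013, Sec.~4).

We need some elementary estimates. Differentiating $K$ in its second argument gives
\begin{equation}\label{ell}
\ell_i=\int_{\lambda_i}^i\frac{i-u}{u(1-u/n)}\,du,\quad\text{so}\quad
\ell_i\ge i\log\frac{i}{e\lambda_i},\qquad
\frac{(i-\lambda_i)^2}{2i}\le\ell_i\le\frac{(i-\lambda_i)^2}{\lambda_i}.
\end{equation}
Fix $\gamma=0.001$. A \emph{block} is a set of indices whose $b_i$ all lie in one interval $[t,(1+\gamma)t]$.

\begin{lemma}\label{block}
Let $J$ be a set of indices with $\ell_i\ge r\ge1$ for $i\in J$. The null probability of a crossing in $J$ is at most $C(r+\log n)e^{-r/(1+2\gamma)}$. If $J$ is a block, it is at most $e^{-r/(1+2\gamma)}$.
\end{lemma}

\begin{proof}
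Let $J$ be a block, and let $a=\min_{J}i/\lambda_i$ be attained at $k$. A crossing in $J$ implies $N(u)/u\ge an$ for some $u\ge t$. Since $N(u)/u$ is a reversed martingale, Doob's inequality and Chernoff's bound show that this has probability at most $e^{-nK(at,t)}$. Now
\[
K(at,t)=\int_1^a\frac{a-y}{y(1/t-y)}\,dy ,
\]
and $1/t-y\le(1+2\gamma)(1/b_k-y)$ for $y\le a$, because $ab_k=k/n\le1/2$. Hence $nK(at,t)\ge\ell_k/(1+2\gamma)$.

For general $J$, a crossing at an index with $b_i<e^{-r}/n$ implies $p_{(1)}<e^{-r}/n$, which has probability at most $e^{-r}$. The other indices fall into $C(r+\log n)$ blocks.
\end{proof}

\begin{lemma}\label{hc}
Let $b$ be the HC boundary with size $\alpha$ and critical value $h\ge h_0$, where $h_0$ is a large absolute constant. Then
\begin{enumerate}
\item[(a)] $|h^2\lambda_i-i^2|<0.1$ for $i=1,2,3$;
\item[(b)] $\ell(b)\ge\log(h^2/(2e))$;
\item[(c)] $\PP(\text{crossing at some }i\ge2)\le Ch^{-4}+Ce^{-ch^2}\log n$;
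\item[(d)] $h^2\le C(1/\alpha+\log\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $i-\lambda_i\ge h\sqrt{\lambda_i/2}$, so $\lambda_i\le2i^2/h^2$. Together with $h^2\lambda_i=(i-\lambda_i)^2/(1-b_i)$ this gives (a).

Let $i_0=h^2/(2e^2)$. For $i\le i_0$, (\ref{ell}) gives $\ell_i\ge i\log(h^2/(2ei))$, which increases with $i$ in this range. For $i>i_0$ it gives $\ell_i\ge i/8$ if $\lambda_i\le i/2$, and $\ell_i\ge h^2/8$ otherwise. So $\ell_i\ge ch^2$ for $i>i_0$, and (b) follows.

Part (c) follows from Lemma~\ref{block} for $i>i_0$, and from
\[
\sum_{2\le i\le i_0}e^{-\ell_i}\le\sum_{i\ge2}(2ei/h^2)^2e^{2-i}\le Ch^{-4}.
\]
Adding the first local level gives $\alpha\le Ch^{-2}+Ce^{-ch^2}\log n$, and this implies (d).
\end{proof}

A test or a set is \emph{symmetric} if it is invariant under permutations of the coordinates. Under $H_0$ and $H_1$ every test has the same size and power as its symmetrization. Call $D\subset\RR^n$ \emph{regular} if it is closed, convex, symmetric and decreasing. The last property means that $x\in D$ and $x'\le x$ imply $x'\in D$.

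\begin{theorem}\label{free}
There are absolute constants $c,C>0$ with the following property. Let $n\ge6$, let $b$ be any boundary, and put
\[
\delta=\frac{Ce^{-c\,\ell(b)}}{\PP(A_b)} .
\]
Let $\delta\le\alpha<1$ and let $\psi$ be any symmetric test of size at most $\alpha-\delta$. Then there is a regular acceptance region $B$ with $\PP(B)=1-\alpha$ such that, for every $M\in\MM$,
\[
\PP_M(B^c)\ge\EE_M\psi
\qquad\text{and}\qquad
\frac{\PP_M(B)}{\PP(B)}<\frac{\PP_M(A_{b'})}{\PP(A_{b'})}\quad\text{for every boundary }b'\le b .
\]
In particular, $B$ is strictly more powerful than every test $A_{b'}$ with $b'\le b$ and size at most $\alpha$.
\end{theorem}

The theorem is proved in Section~\ref{dual}. We repeatedly use Harris's inequality: two increasing functions of independent random variables are nonnegatively correlated (Esary, Proschan and Walkup 1967).

\begin{corollary}
Fix $\alpha\in(0,1)$ and $k$. For each $n$, take $k$ boundary tests of size $\alpha$ whose largest local level tends to zero, for example HC and BJ. There are $\delta_n\to0$ such that, for large $n$:
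\begin{enumerate}
\item[(a)] For every symmetric test $\psi$ of size at most $\alpha-\delta_n$, some test of size $\alpha$ is at least as powerful as $\psi$, and strictly more powerful than all $k$ tests, throughout $\MM$.
\item[(b)] Some test of size $\delta_n$, brought up to size $\alpha$ by also rejecting on an independent coin toss, is strictly more powerful than all $k$ tests throughout $\MM$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $b$ be the coordinatewise maximum of the $k$ boundaries. Then $\ell(b)\to\infty$, and $\PP(A_b)\ge(1-\alpha)^k$ by Harris's inequality. So the $\delta$ of Theorem~\ref{free} tends to zero, which gives (a). For (b), apply the theorem with $\psi=0$ and with $\delta$ in place of $\alpha$. After the coin toss the type II error is $(1-\alpha)\PP_M(B)/\PP(B)$. HC and BJ satisfy the hypothesis by (\ref{lil}) and Lemma~\ref{hc}(b).
\end{proof}

In (a) one may take for $\psi$ Walther's average likelihood ratio test, or the oracle likelihood ratio test for one favored mixture. So even the power of the oracle at a chosen alternative, at size $\alpha-o(1)$, is compatible with beating HC and BJ everywhere.

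\section{Boundary crossings are nearly independent of convex sets}

Likelihood ratio tests for symmetric members of $\MM$ have regular acceptance regions. The next result says that a boundary test with small local levels is nearly independent of all of them. The bound does not depend on $n$.

\begin{proposition}
For every boundary $b$ and every regular set $D$,
\[
0\le\PP(A_b\cap D)-\PP(A_b)\PP(D)\le Ce^{-c\,\ell(b)}.
\]
\end{proposition}

The idea is as follows. A crossing looks like a contamination of the p-values by a rectangular density. This can be replaced by a triangular density that is at least as visible to $D$ but has a smaller $L^2$ norm. The triangular contamination is too weak to be detected when its scale is unknown.

We identify $x\in\RR^n$ with its vector $p$ of p-values. Regular sets have the following property.

\begin{quote}
(M) Suppose that $p$ and $p'$ agree outside a set of coordinates, and that on this set all their entries are at most $1/2$. Suppose that for every $k$ the sum of the $k$ smallest entries of $p'$ on this set is at most the corresponding sum for $p$. Then $p'\in D$ implies $p\in D$.
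\end{quote}

To see this, note that $z=\bar\Phi^{-1}$ is convex and decreasing on $(0,1/2]$. The ordered entries on the set therefore satisfy
\[
z(p'_{(j)})-z(p_{(j)})\ge|z'(p_{(j)})|\,(p_{(j)}-p'_{(j)}),
\]
and the factor $|z'(p_{(j)})|$ decreases with $j$. Summation by parts gives $\sum_{j\le k}z(p_{(j)})\le\sum_{j\le k}z(p'_{(j)})$ for all $k$. By the standard characterization of weak majorization (Marshall, Olkin and Arnold 2011), $x$ then lies coordinatewise below a convex combination of permutations of $x'$. This proves (M).

\begin{proof}[Proof of the Proposition]
The first inequality is Harris's. For the second, write $\ell=\ell(b)$, which we may assume to be larger than any fixed constant. It suffices to show that
\begin{equation}\label{goal}
\PP(D\cap A_b^c)\ge\PP(D)\PP(A_b^c)-Ce^{-c\ell}.
\end{equation}

\medskip\noindent\emph{Step 1: the last crossing.}
On $A_b^c$ let $I$ be the largest index at which there is a crossing, and put $w_i=\PP(I=i)$. Call $i$ \emph{good} if $b_i\le\gamma$ and $i\le(1+\gamma)\lambda_i$.

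The indices with $b_i>\gamma$ fall into a bounded number of blocks. If $i>(1+\gamma)\lambda_i$, then $\ell_i\ge\gamma^2i/3$ by (\ref{ell}), so $w_i\le e^{-\ell/2-\gamma^2i/6}$. Hence
\begin{equation}\label{bad}
\sum_{i\text{ not good}}w_i\le Ce^{-\ell/2}.
\end{equation}

A good index satisfies $i<m$. Since $b_i\le b_{i+1}$,
\[
\{I=i\}=\{N(b_i)=i\}\cap\{p_{(j)}\ge b_j\text{ for }i<j\le m\}.
\]
Given which $i$ of the p-values lie below $b_i$, the p-values are independent. Both $D$ and the last event in the display are symmetric and increasing in the p-values. So Harris's inequality gives
\begin{equation}\label{last}
\PP(D\mid I=i)\ge\PP(D\mid N(b_i)=i).
\end{equation}

\medskip\noindent\emph{Step 2: from a rectangle to a triangle.}
For good $i$ put
\[
s_i=\frac{(i-\lambda_i)^2}{2\lambda_i},\qquad
\eps_i=\frac{1.01(i-\lambda_i)}{n},\qquad
g_i(p)=\frac{2}{\tau b_i}\Bigl(1-\frac{p}{\tau b_i}\Bigr)_+,\qquad \tau=1.4 .
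\]
By (\ref{ell}) we have $s_i/(1+\gamma)\le\ell_i\le2s_i$, so $s_i\ge\ell/2$. Also $s_i\le n\eps_i$ and $\eps_i\le\gamma$. Let $R_i$ be the law under which the p-values are i.i.d.\ from $(1-\eps_i)U(0,1)+\eps_iU(0,b_i)$. Let $T_i$ be the law under which they are i.i.d.\ with density $q_i=1-\eps_i+\eps_ig_i$.

Given $N(b_i)$, the laws $R_i$ and $\PP$ coincide, and $\PP(D\mid N(b_i)=k)$ is nonincreasing in $k$. Under $R_i$ the count $N(b_i)$ is binomial, with mean between $i+0.008(i-\lambda_i)$ and $2\lambda_i$. Chernoff's bound therefore gives
\begin{equation}\label{rect}
R_i(D)\le\PP(D\mid N(b_i)=i)+R_i(N(b_i)<i)\le\PP(D\mid N(b_i)=i)+e^{-cs_i}.
\end{equation}

Next we couple $R_i$ and $T_i$. Contaminate the same $\nu\sim\mathrm{Bin}(n,\eps_i)$ coordinates in both samples, and let the samples agree elsewhere. In the contaminated coordinates put
\[
p_j=b_iU_j,\qquad p_j'=\tau b_i\bigl(1-\sqrt{1-U_j}\bigr),
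\]
with independent uniform $U_j$. Then $p\sim R_i$, $p'\sim T_i$, and $p_j-p'_j=b_id(U_j)$, where $d(u)=u-\tau(1-\sqrt{1-u})$.

The function $d$ is concave with $d(0)=0$, $d'(0)>0$ and $d(1)<0$, so it is first positive and then negative. Its mean is $1/2-\tau/3=1/30$. By Hoeffding's inequality,
\[
\Pr\Bigl(\sum d(U_j)<0\Bigr)\le \mathrm{E}\,e^{-c\nu}\le e^{-c'n\eps_i}\le e^{-c's_i}
\]
for an absolute $c'>0$. If the total is nonnegative, then so are all partial sums taken in increasing order of the $U_j$. Both $p_j$ and $p_j'$ increase with $U_j$, so (M) applies. Hence $T_i(D)\le R_i(D)+e^{-cs_i}$. With (\ref{last}) and (\ref{rect}) we obtain
\begin{equation}\label{tri}
\PP(D\mid I=i)\ge T_i(D)-2e^{-c\ell}.
\end{equation}

\medskip\noindent\emph{Step 3: the triangles cannot be detected.}
All sums in this step run over good indices. Put $L_i=\prod_jq_i(p_j)$ and $W=\sum w_i\le1$. We show that
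\begin{equation}\label{tv}
\EE\Bigl|\sum w_iL_i-W\Bigr|\le Ce^{-c\ell}.
\end{equation}
Since $\int g_i^2=4/(3\tau b_i)$,
\[
n\int_0^1(q_i-1)^2\le n\eps_i^2\int g_i^2=\frac{4(1.01)^2}{3\tau}\,2s_i\le0.972\cdot2s_i .
\]
The argument rests on this constant being less than one. Let $a=0.002$. As $q_i\ge1-\gamma$, Taylor's formula gives
\[
\int_0^1 q_i^{1+a}\le1+\frac{a(1+a)}{2(1-\gamma)}\int_0^1(q_i-1)^2,
\]
and hence $\EE L_i^{1+a}\le e^{0.975as_i}$. So the truncated ratio $\tilde L_i=L_i1(L_i\le e^{0.98s_i})$ satisfies
\[
\EE(L_i-\tilde L_i)\le e^{-0.005as_i}\le e^{-c\ell}.
\]
It now suffices to bound
\[
\EE\Bigl(\sum w_i\tilde L_i-W\Bigr)^2\le\sum_{i,k}w_iw_k(\EE\tilde L_i\tilde L_k-1)+2e^{-c\ell}.
\]
By symmetry we only consider pairs with $s_i\le s_k$.

Suppose first that $|\log(b_i/b_k)|>s_k$. We have $\eps_i=1.01\sqrt{2s_ib_i/n}$ and $\int g_ig_k\le2/(\tau\max(b_i,b_k))$. Therefore
\[
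\EE\tilde L_i\tilde L_k\le\EE L_iL_k\le\exp\Bigl(n\eps_i\eps_k\int g_ig_k\Bigr)\le\exp\bigl(3s_ke^{-s_k/2}\bigr)\le1+Ce^{-c\ell}.
\]

For the remaining pairs we use $\EE\tilde L_i\tilde L_k\le e^{0.98s_k}$. Fix $i$ and an integer $r$. The indices $k$ with $r\le s_k<r+1$ and $|\log(b_i/b_k)|\le s_k$ fall into $C(r+1)$ blocks, and they satisfy $\ell_k\ge r/(1+\gamma)$. By Lemma~\ref{block} their weights $w_k$ add up to at most $C(r+1)e^{-0.99r}$. These pairs thus contribute at most
\[
C\sum_{r\ge\ell/2-1}(r+1)e^{0.98(r+1)-0.99r}\le Ce^{-c\ell}.
\]
This proves (\ref{tv}).

Finally, (\ref{tri}) and (\ref{tv}) give
\[
\PP(D\cap A_b^c)\ge\sum w_i\,\EE(L_i1_D)-Ce^{-c\ell}\ge W\,\PP(D)-Ce^{-c\ell},
\]
and (\ref{goal}) follows from (\ref{bad}).
\end{proof}

The Proposition also shows that the gain in the Corollary can be as large as possible. Take for $\psi$ the test of size $\alpha/2$ based on $Z=n^{-1/2}\sum X_j$, and consider the mean vector $\omega n^{-1/2}\one$ with $\omega$ fixed. The likelihood ratio is $e^{\omega Z-\omega^2/2}$ and the sets $\{Z\le y\}$ are regular, so the power of HC and of BJ tends to $\alpha$. The power of $\psi$ is close to one when $\omega$ is large.

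\section{A dominating limit of average likelihood ratio tests}\label{dual}

The Proposition has an additive error, and an additive bound does not by itself compare powers close to $\alpha$ or close to one. We remove the error using the inequality of Ehrhard (1983). It states that, for convex sets $D,D'$ and $0<t<1$,
\[
\Phi^{-1}\bigl(\PP(tD+(1-t)D')\bigr)\ge t\,\Phi^{-1}(\PP(D))+(1-t)\,\Phi^{-1}(\PP(D')).
\]

Averaging $M$ over permutations keeps it in $\MM$ and does not change the power of a symmetric test. So from now on $\MM$ denotes only its symmetric members.

Let $M\in\MM$ have null distribution function $F$. Each level set of $M$ meets a line parallel to $\one$ at most once, so $F$ is continuous. It is strictly increasing on the range $(\inf M,\infty)$ of $M$. Put $Y=\Phi^{-1}(F(M))$. Then $Y\sim N(0,1)$, the sets $\{Y\le y\}$ are regular, and $M=G(Y)$ with $G=F^{-1}\circ\Phi$. Ehrhard's inequality, applied to the sublevel sets of $M$, shows that $\Phi^{-1}\circ F$ is concave. Hence \emph{$G$ is convex}.

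To obtain strict inequalities, fix a compact cube $\mathcal C$ with $\PP(\mathcal C)\ge0.9$, put $v=0.1/\sqrt n$, and define
\[
\kappa(M)=\min_{x\in\mathcal C}\{M(x)-M(x-v\one)\}>0 .
\]
The functional $\kappa$ is concave. It is continuous on $\MM$ in $L^1(\PP)$, because $L^1$ convergence of finite convex functions implies locally uniform convergence.

\begin{lemma}\label{ehr}
Let $M\in\MM$, $y_*\ge0$ and $0<\Delta\le1$. Let $A,B$ be events of positive probability such that
\begin{enumerate}
\item[(i)] $B\subset\{Y\le y_*\}$;
\item[(ii)] $\PP(A,\,Y>y_*)\ge\Delta$;
\item[(iii)] $\PP(A,\,Y\le y)\le\PP(A)\,\PP(Y\le y\mid B)+\Delta^4/36$ for all $y\le y_*$.
\end{enumerate}
Then
\[
\frac{\PP_M(B)}{\PP(B)}\le\frac{\PP_M(A)}{\PP(A)}-\frac{\Delta^2}{2}\kappa(M).
\]
\end{lemma}

\begin{proof}
Put $e(y)=\PP(A)\PP(Y\le y\mid B)-\PP(A,Y\le y)$. With $G'$ the right derivative of $G$,
\[
\PP(A)\{\EE(M\mid A)-\EE(M\mid B)\}=\int e(y)G'(y)\,dy .
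\]
For $y\ge y_*$, conditions (i) and (ii) give $e(y)=\PP(A,Y>y)\ge(\Delta-(y-y_*)/2)_+$. So the integral of $e$ over this range is at least $\Delta^2$.

For $y<y_*$, condition (iii) gives $e(y)\ge-\min(\eta,\Phi(y))$, where $\eta=\Delta^4/36$. Let $\bar y=\sqrt{2\log(1/\eta)}$. Then $y_*\le\bar y$ by (ii), and
\[
\int_{-\infty}^{y_*}\min(\eta,\Phi(y))\,dy\le\eta(2\bar y+1)\le3\sqrt\eta=\Delta^2/2 .
\]
Since $G'$ is nonnegative and nondecreasing, $\int eG'\ge G'(y_*)\Delta^2/2$.

It remains to show that $G'(y_*)\ge\kappa(M)$. As $y_*\ge0$, it suffices to show $G(0)-G(-1)\ge\kappa(M)$. If this failed, the event $\{M(X)\le G(0),\,X\in\mathcal C\}$, of probability at least $0.4$, would imply $M(X-v\one)\le G(-1)$. But the laws of $X$ and $X-v\one$ are within $0.04$ in total variation, so the latter event has probability at most $\Phi(-1)+0.04<0.2$.
\end{proof}

The next lemma reduces uniform domination to a statement about two alternatives at a time. It is the usual least favorable prior argument, see Lehmann and Romano (2005, Ch.~8).

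\begin{lemma}\label{minimax}
Let $0<\alpha<1$ and let $f_0,f_1:\MM\to\RR$ be convex and $L^1$-continuous. Suppose that for every pair $M_0,M_1\in\MM$ some event $B$ with $\PP(B)=1-\alpha$ satisfies $\PP_{M_j}(B)\le f_j(M_j)$ for $j=0,1$. Then some regular set $B$ with $\PP(B)=1-\alpha$ satisfies
\[
\PP_M(B)\le\min\{f_0(M),f_1(M)\}\quad\text{for all }M\in\MM .
\]
\end{lemma}

\begin{proof}
Let $M^{(1)},M^{(2)},\dots$ be dense in $\MM$ and fix $k$. Consider the payoff
\[
\sum_{j=0}^1\sum_{l=1}^k\pi_{jl}\bigl\{\EE(M^{(l)}u)-f_j(M^{(l)})\bigr\}.
\]
Here $\pi$ is a probability vector, and $u$ ranges over the weak$^*$ compact convex set $\{0\le u\le1,\ \EE u=1-\alpha\}$.

Given $\pi$, let $M_j$ be the average of the $M^{(l)}$ with weights proportional to $\pi_{jl}$, chosen arbitrarily if these all vanish. The hypothesis and the convexity of $f_j$ provide a $u$ with nonpositive payoff. By the minimax theorem there is therefore a saddle point $(u^*,\pi^*)$ with nonpositive value. So $\EE(M^{(l)}u^*)\le f_j(M^{(l)})$ for $j=0,1$ and $l\le k$.

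Moreover, $u^*$ minimizes $\EE(\bar Mu)$, where $\bar M=\sum\pi^*_{jl}M^{(l)}\in\MM$. By the Neyman--Pearson lemma, $u^*$ is almost everywhere the indicator of a regular set $B_k=\{\bar M\le c_k\}$. This is the acceptance region of an average likelihood ratio test.

The sets $B_k$ have probability $1-\alpha$, so they all meet a fixed ball. Along a subsequence their distance functions converge locally uniformly to the distance function of a regular set $B$. By convexity the indicators converge off $\partial B$, which is a null set. Dominated convergence gives $\PP(B)=1-\alpha$ and the asserted inequality for every $M^{(l)}$. Continuity extends it to $\MM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{free}]
Let $\eta$ be the upper bound in the Proposition, and put
\begin{equation}\label{delta}
\Delta=(36\eta)^{1/4},\qquad\delta_0=2\Delta/\PP(A_b).
\end{equation}
Choose the constants of the theorem so that $\delta=2\delta_0$. Then $\delta_0<\min(\alpha,1/2)$ and $\eta\le\Delta\le1$.

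Let $M_0,M_1\in\MM$, with corresponding normal variables $Y_0,Y_1$. Put $y_1=\bar\Phi^{-1}(\delta_0)>0$, and choose $y_0$ so that
\begin{equation}\label{B}
B=\{Y_0\le y_0\}\cap\{Y_1\le y_1\}
\end{equation}
has probability $1-\alpha$. Then
\begin{equation}\label{y0}
1-\alpha\le\Phi(y_0)\le1-\alpha+\delta_0 .
\end{equation}
The set $B^c$ contains the rejection region $\{Y_0>y_0\}$ of the most powerful test against $M_0$, whose size is at least that of $\psi$. Hence $\PP_{M_0}(B)\le1-\EE_{M_0}\psi$.

Next we apply Lemma~\ref{ehr} to $M_1$, with $A=A_b$ and $y_*=y_1$. Condition (i) is clear. The Proposition gives
\[
\PP(A_b,Y_1>y_1)\ge\PP(A_b)\delta_0-\eta\ge\Delta,
\]
which is (ii). It also gives $\PP(A_b,Y_1\le y)\le\PP(A_b)\Phi(y)+\eta$. Since $\Phi(y)\le\PP(Y_1\le y\mid B)$ by Harris's inequality, (iii) holds. We conclude that $\PP_{M_1}(B)\le f_1(M_1)$, where
\begin{equation}\label{f1}
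f_1(M)=(1-\alpha)\Bigl\{\frac{\PP_M(A_b)}{\PP(A_b)}-\frac{\Delta^2}{2}\kappa(M)\Bigr\}.
\end{equation}
Lemma~\ref{minimax}, with this $f_1$ and with $f_0(M)=1-\EE_M\psi$, now gives the theorem for $b'=b$.

Let $b'\le b$, so that $A_b\subset A_{b'}$. Given $A_{b'}$, the vector of ordered p-values is uniform on a set that is closed under coordinatewise minima and maxima. By the FKG inequality (Karlin and Rinott 1980), increasing functions of such a vector are nonnegatively correlated. As $M$ is decreasing and $1_{A_b}$ is increasing in this vector, $\EE(M\mid A_b)\le\EE(M\mid A_{b'})$. This completes the proof.
\end{proof}

\section{The trade-off between higher criticism and Berk--Jones}

The Corollary proves the conclusion of Theorem~\ref{main}(a) for fixed $\alpha$. It does not reach levels like $(\log n)^{-c}$, because the first local level of HC is then not small compared with $\alpha$. Instead we use the fact that the acceptance region of HC is not convex. Making it convex frees enough size to pay for BJ.

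In this section $\alpha\le1/2$ and $n$ is large. By (\ref{lil}), the critical values of HC and BJ satisfy $h^2\ge\log\log n$ and $\ell\ge\frac12\log\log n$.

\begin{lemma}\label{nonconvex}
The acceptance region $A$ of HC satisfies $\PP(A\triangle D)\ge ch^{-4}$ for every regular set $D$.
\end{lemma}

\begin{proof}
Put $u=1/(nh^2)$. By Lemma~\ref{hc}(a), $b_1<1.1u$, $3.9u<b_2<4.1u$ and $b_3>4.2u$. So $A$ contains the event
\[
\Gamma=\{1.1u<p_{(1)}<1.2u,\ \ 4.1u<p_{(2)}<4.2u,\ \ p_{(i)}\ge b_i\text{ for }3\le i\le m\}.
\]
On $\Gamma$, add $0.9u$ to the smallest p-value and subtract $0.3u$ from the second smallest. This map is injective and measure preserving. It creates a crossing at $i=2$, and by (M) it sends $\Gamma\cap D$ into $D$. Therefore
\[
\PP(A\triangle D)\ge\PP(\Gamma\setminus D)+\PP(\Gamma\cap D)=\PP(\Gamma)=n(n-1)(0.1u)^2\rho .
\]
Here $\rho$ is the probability that the order statistics of $n-2$ uniform variables satisfy $U_{(i-2)}\ge b_i$ for $3\le i\le m$. Markov's inequality gives $\PP(p_{(2)}>8/n)\le1/4$, so
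\[
\frac14\le\PP(A,\ p_{(2)}\le8/n)\le\binom n2\Bigl(\frac8n\Bigr)^2\rho\le32\rho . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $b$ be the BJ boundary and define $\Delta,\delta_0$ by (\ref{delta}). Then $\delta_0\le C(\log n)^{-c_1}$ for an absolute $c_1>0$. Take $c_*=c_1/10$.

Let $A$ be the acceptance region of HC, and let $d$ be the infimum of $\PP(A\triangle D)$ over regular $D$. Lemmas~\ref{nonconvex} and \ref{hc}(d) give $d\ge c(\log n)^{-c_1/5}$. With $\Delta_0=d/4$ we therefore have, for large $n$,
\[
\delta_0<\alpha\qquad\text{and}\qquad\delta_0\le\Delta_0^4/36 .
\]

Given $M_0,M_1\in\MM$, define $B$ by (\ref{B}). As before, $\PP_{M_1}(B)\le f_1(M_1)$ with $f_1$ given by (\ref{f1}).

We now apply Lemma~\ref{ehr} to $M_0$ and $A$, with $y_*=y_0\ge0$ and with $\Delta_0$ in place of $\Delta$. Let $D=\{Y_0\le y_0\}$. By (\ref{y0}), $\PP(D\setminus A)-\PP(A\setminus D)\le\delta_0$. Hence $\PP(A\setminus D)\ge(d-\delta_0)/2\ge\Delta_0$, which is (ii). Since $\PP(A)=\PP(B)$, for $y\le y_0$ we have
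\[
\PP(A)\,\PP(Y_0\le y\mid B)=\PP(B,\,Y_0\le y)\ge\Phi(y)-\delta_0\ge\PP(A,\,Y_0\le y)-\delta_0,
\]
which gives (iii). So $\PP_{M_0}(B)\le f_0(M_0)$, where
\[
f_0(M)=\PP_M(A)-(1-\alpha)\Delta_0^2\,\kappa(M)/2 .
\]
Lemma~\ref{minimax} yields a single regular set $B$ with $\PP(B)=1-\alpha$ such that $\PP_M(B)<\min\{\PP_M(A),\PP_M(A_b)\}$ for all $M\in\MM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
We first show that a test $\psi$ which is at least as powerful as a boundary test $A_b$ throughout $H_1$ must reject almost everywhere on
\begin{equation}\label{must}
\{p_{(1)}<b_1\}\cup\{p_{(2)}<\sqrt{b_1b_2}\}.
\end{equation}
Let $z_i=\bar\Phi^{-1}(b_i)$, let $k\in\{1,2\}$, and put $H(x)=\sum_j(x_j-z_{k+1})_+$. On $A_b$ we have $H\le H_*:=\sum_{i\le k}(z_i-z_{k+1})$.

Given $\mu$, choose $\eps$ so that $\eps e^{-\mu^2/2}/(1-\eps)=e^{-\mu z_{k+1}}$. The likelihood ratio is then proportional to $\prod_j(1+e^{\mu(x_j-z_{k+1})})$, which lies between $e^{\mu H}$ and $2^ne^{\mu H}$. Comparing type II errors gives
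\[
\EE\{(1-\psi)e^{\mu H}\}\le2^ne^{\mu H_*}\quad\text{for all }\mu>0 .
\]
Hence $\psi=1$ almost everywhere on $\{H>H_*\}$. In particular $\psi$ rejects when the sum of the $k$ largest observations exceeds $z_1+\dots+z_k$. Log-concavity of $\bar\Phi$ gives $\sqrt{b_1b_2}\le\bar\Phi((z_1+z_2)/2)$, and (\ref{must}) follows.

Now let $\log n\le\alpha^{-1/4}$ and suppose that $\psi$ is at least as powerful as both tests. Note that $\alpha$ is small when $n$ is large.

For the HC boundary, $1-e^{-\lambda_1}\le\alpha$, so $\lambda_1\le2\alpha$. Lemma~\ref{hc}(a) then gives $h^2\ge c/\alpha$, and Lemma~\ref{hc}(c) gives
\[
\PP(p_{(1)}<b_1^{\mathrm{HC}})\ge\alpha-C\alpha^2,\qquad b_1^{\mathrm{HC}}\le2\alpha/n .
\]

For the BJ boundary, Lemma~\ref{block} gives $\alpha\le Ce^{-\ell/1.01}\log n$, so $e^{-\ell}\ge c\alpha^{1.2625}$. By (\ref{ell}), $\lambda_i\ge ie^{-1-\ell/i}$. Hence, for large $n$,
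\[
n\sqrt{b_1^{\mathrm{BJ}}b_2^{\mathrm{BJ}}}\ge ce^{-3\ell/4}\ge\alpha^{0.95}.
\]

By (\ref{must}), $\psi$ rejects on $\{p_{(1)}<b_1^{\mathrm{HC}}\}$. It also rejects on the disjoint event that two p-values lie in $[2\alpha/n,\alpha^{0.95}/n)$ and all the others are larger. This event has probability at least $c\alpha^{1.9}$. So the size of $\psi$ is at least $\alpha-C\alpha^2+c\alpha^{1.9}$, which exceeds $\alpha$ for large $n$.
\end{proof}

Some restriction on the alternatives is needed for any improvement to be possible. Suppose that i.i.d.\ p-values may have any decreasing density. Take the density proportional to $\exp(\mu1(p<b_i))$ and let $\mu\to\infty$. The argument for (\ref{must}) shows that a dominating test must reject on every crossing at $i$. It must therefore reject whenever the boundary test does.

\section{Relation to other work and open problems}

The question treated here, and the suggestion that averaging likelihood ratios might answer it, are due to Walther (2013). Numerical comparisons of HC and BJ-type tests were continued by Li and Siegmund (2015) and by Moscovich, Nadler and Spiegelman (2016). Gontscharuk, Landwehr and Finner (2016) showed that the local levels of HC tend to zero and determined their rates.

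It is classical that an admissible test for normal means has a convex acceptance region, see Birnbaum (1954), Matthes and Truax (1967), and the account in Owen (2009). So HC and BJ are each inadmissible. That theory improves one test at a time and does not say how large the improvement is. Theorem~\ref{main}(b) shows that two inadmissible tests need not have a common improvement. The large-$\mu$ argument for (\ref{must}) is that of Stein (1956).

The closest asymptotic results concern particular sequences of alternatives. Ditzhaus and Janssen (2018) showed for a range of models that HC has trivial power on the detection boundary. Porter and Stewart (2020) showed that the generalized likelihood ratio test and a test based on the empirical moment generating function have an edge over HC at a higher order. Their tests are natural choices for $\psi$ in the Corollary.

The power enhancement principle of Fan, Liao and Yao (2015) adds a component of vanishing size to a given test. Kock and Preinerstorfer (2023) construct one test that dominates all $p$-norm tests, in the sense of being consistent against more sequences of alternatives. In Theorem~\ref{free} the tests being absorbed keep their full size $\alpha$, and the domination is of exact power functions. We know of no earlier result of this kind for HC and BJ.

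The truncated second moment method in Step 3 is standard in this field since Ingster (1997). Paouris and Valettas (2018) used Ehrhard's inequality to control the lower tail of a convex function of a Gaussian vector, and Lemma~\ref{ehr} relies on the same mechanism.

Several questions remain open. Theorem~\ref{main} places the transition at $\log(1/\alpha)\asymp\log\log n$ but does not identify the constant, and it says nothing about $\alpha=0.05$ and $n\le10^6$. It would be useful to find an explicit statistic with the properties in Theorem~\ref{free}. We have also not decided whether Walther's statistic itself dominates both tests for fixed $\alpha$ and large $n$. By Theorem~\ref{main}(b), it does not when $n$ is large and $\alpha\le(\log n)^{-4}$.

\subsection*{References}
\begin{description}
\item[] \textsc{Berk, R.H.} and \textsc{Jones, D.H.} (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{47} 47--59.
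\item[] \textsc{Birnbaum, A.} (1954). Combining independent tests of significance. \textit{J. Amer. Statist. Assoc.} \textbf{49} 559--574.
\item[] \textsc{Ditzhaus, M.} and \textsc{Janssen, A.} (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. \textit{Electron. J. Stat.} \textbf{12} 4094--4137.
\item[] \textsc{Donoho, D.} and \textsc{Jin, J.} (2004). Higher criticism for detecting sparse heterogeneous mixtures. \textit{Ann. Statist.} \textbf{32} 962--994.
\item[] \textsc{Ehrhard, A.} (1983). Sym\'etrisation dans l'espace de Gauss. \textit{Math. Scand.} \textbf{53} 281--301.
\item[] \textsc{Esary, J.D., Proschan, F.} and \textsc{Walkup, D.W.} (1967). Association of random variables, with applications. \textit{Ann. Math. Statist.} \textbf{38} 1466--1474.
\item[] \textsc{Fan, J., Liao, Y.} and \textsc{Yao, J.} (2015). Power enhancement in high-dimensional cross-sectional tests. \textit{Econometrica} \textbf{83} 1497--1541.
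\item[] \textsc{Gontscharuk, V., Landwehr, S.} and \textsc{Finner, H.} (2016). Goodness of fit tests in terms of local levels with special emphasis on higher criticism tests. \textit{Bernoulli} \textbf{22} 1331--1363.
\item[] \textsc{Ingster, Y.I.} (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \textit{Math. Methods Statist.} \textbf{6} 47--69.
\item[] \textsc{Jager, L.} and \textsc{Wellner, J.A.} (2007). Goodness-of-fit tests via phi-divergences. \textit{Ann. Statist.} \textbf{35} 2018--2053.
\item[] \textsc{Karlin, S.} and \textsc{Rinott, Y.} (1980). Classes of orderings of measures and related correlation inequalities. I. \textit{J. Multivariate Anal.} \textbf{10} 467--498.
\item[] \textsc{Kock, A.B.} and \textsc{Preinerstorfer, D.} (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. \textit{Bernoulli} \textbf{29} 2544--2573.
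\item[] \textsc{Lehmann, E.L.} and \textsc{Romano, J.P.} (2005). \textit{Testing Statistical Hypotheses}, 3rd ed. Springer, New York.
\item[] \textsc{Li, J.} and \textsc{Siegmund, D.} (2015). Higher criticism: $p$-values and criticism. \textit{Ann. Statist.} \textbf{43} 1323--1350.
\item[] \textsc{Marshall, A.W., Olkin, I.} and \textsc{Arnold, B.C.} (2011). \textit{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, New York.
\item[] \textsc{Matthes, T.K.} and \textsc{Truax, D.R.} (1967). Tests of composite hypotheses for the multivariate exponential family. \textit{Ann. Math. Statist.} \textbf{38} 681--697.
\item[] \textsc{Moscovich, A., Nadler, B.} and \textsc{Spiegelman, C.} (2016). On the exact Berk--Jones statistics and their $p$-value calculation. \textit{Electron. J. Stat.} \textbf{10} 2329--2354.
\item[] \textsc{Owen, A.B.} (2009). Karl Pearson's meta-analysis revisited. \textit{Ann. Statist.} \textbf{37} 3867--3892.
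\item[] \textsc{Paouris, G.} and \textsc{Valettas, P.} (2018). A Gaussian small deviation inequality for convex functions. \textit{Ann. Probab.} \textbf{46} 1441--1454.
\item[] \textsc{Porter, T.} and \textsc{Stewart, M.} (2020). Beyond HC: more sensitive tests for rare/weak alternatives. \textit{Ann. Statist.} \textbf{48} 2230--2252.
\item[] \textsc{Stein, C.} (1956). The admissibility of Hotelling's $T^2$-test. \textit{Ann. Math. Statist.} \textbf{27} 616--623.
\item[] \textsc{Walther, G.} (2013). The average likelihood ratio for large-scale multiple testing and detecting sparse mixtures. \textit{IMS Collections} \textbf{9} 317--326. arXiv:1111.0328.
\item[] \textsc{Zubkov, A.M.} and \textsc{Serov, A.A.} (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \textit{Theory Probab. Appl.} \textbf{57} 539--544.
\end{description}

\end{document}
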